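# On the Phase Transition of Bootstrap Likelihood Ratio Tests for a Covariance Matrix

Claude

*Autonomous unpublished manuscript*

## Summary

Consider the likelihood ratio tests of sphericity and of a specified mean and covariance matrix, with $n$ observations in dimension $p$. For normal data, He, Meng, Zeng and Xu showed that the chi-squared approximation holds if and only if $p=o(n^{1/2})$, or $p=o(n^{2/3})$ after the Bartlett correction. We determine how far the weighted bootstrap can move these boundaries, for exchangeable weights with bounded moments and data whose quadratic forms concentrate. For $p\to\infty$ and $p/n\to0$, we give a necessary and sufficient condition for consistency. Efron's bootstrap, and every bootstrap with normalized independent and identically distributed weights, is consistent if and only if $p=o(n^{1/2})$. Suitable fixed weights, randomly permuted, have boundary $n^{1-1/k}$ for any integer $k\ge2$, and Marchenko–Pastur weights reach all $p=o(n)$. This range cannot be extended. If $p/n$ has a limit in $(0,1)$, every scheme in the class is inconsistent for some spherical distribution satisfying the same assumption.

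## 1. Introduction

Wilks' theorem and the Bartlett correction are the classical means of calibrating a likelihood ratio test. Both treat the dimension $p$ as fixed while the sample size $n$ grows. Portnoy (1988) gave growth conditions on $p$ that suffice for Wilks' theorem in exponential families. Bai et al. (2009) and Jiang & Yang (2013) derived normal limits for the standard multivariate tests when $p$ is proportional to $n$. He et al. (2021) located the transition between these regimes. For normal data and hypotheses on a covariance matrix, it occurs at $n^{1/2}$, and the Bartlett correction moves it to $n^{2/3}$.

The bootstrap is the natural candidate for going further. For asymptotically pivotal statistics in fixed dimension, it has the effect of a Bartlett correction (Beran, 1988). For covariance hypotheses, it also removes the need for normality (Beran & Srivastava, 1985; Bollen & Stine, 1992). Exchangeable weights (Præstgaard & Wellner, 1993) provide a large class of schemes to choose from.

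In growing dimension, Fang & Koike (2024) studied Gaussian and bootstrap approximations for the norm of a sample mean of dimension $o(n)$. A sample covariance matrix has order $p^2$ entries, so this range corresponds to $p=o(n^{1/2})$. For $p$ proportional to $n$, El Karoui & Purdom (2016) showed that Efron's bootstrap distorts the sample spectrum, and El Karoui & Purdom (2018) proposed changing the weight distribution to correct variance estimates in regression. Consistent methods for spectral statistics in that regime use further structure. Lopes et al. (2019) and Wang & Lopes (2023) simulate from fitted independent component and elliptical models, and Dette & Rohde (2024) subsample coordinates as well as observations. These results do not locate the boundary of the bootstrap likelihood ratio test, nor the best boundary that reweighting can attain.

We answer both questions for the two one-sample covariance tests of He et al. (2021), under Conditions 1 and 2 below. First, for $p\to\infty$ and $p=o(n)$, we reduce consistency to an explicit condition on the weights. It shows that the usual bootstraps fail at $n^{1/2}$, earlier than the Bartlett correction. Second, we construct weights that attain each boundary $n^{1-1/k}$, and weights that work throughout $p=o(n)$. Third, we prove that no weights work for all distributions in our class when $p/n$ has a limit in $(0,1)$.

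## 2. Results of One-Sample Tests

Let $x_1,\dots,x_n\in\mathbb R^p$ be independent and identically distributed with mean $\mu$ and covariance matrix $\Sigma$. Write $\bar x$ for their average and $S=n^{-1}\sum_i(x_i-\bar x)(x_i-\bar x)^{\rm T}$. We use $|\cdot|$ for the determinant of a matrix, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The tests are numbered as in He et al. (2021).

(II) *Sphericity.* The hypothesis $H_0$ is that $\Sigma$ is proportional to $I_p$, and the statistic is
$$T=(n-1)\{p\log(\operatorname{tr}S/p)-\log|S|\}.$$

(III) *Specified mean and covariance matrix.* The hypothesis $H_0$ is that $\mu=0$ and $\Sigma=I_p$, and the statistic is
$$T=n(\operatorname{tr}S+\|\bar x\|^2-\log|S|-p).$$

By invariance we take $\mu=0$ and $\Sigma=I_p$ under either hypothesis. In place of normality we assume the following.

**Condition 1.** For each $q\ge2$ there is a constant $C_q$, not depending on $n$, such that every symmetric matrix $B$ satisfies
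$$E|x_1^{\rm T}Bx_1-\operatorname{tr}B|^q\le C_q\|B\|_F^q.$$

The condition holds for independent coordinates with bounded moments of every order. It also holds under a Poincaré inequality with a bounded constant, which allows dependent coordinates.

For $u\in\mathbb R^n$ write $\langle u\rangle=n^{-1}\sum_iu_i$. Functions act on vectors coordinatewise.

**Condition 2.** The weights $w=(w_1,\dots,w_n)$ are nonnegative, exchangeable and independent of the data. They satisfy $\langle w\rangle=1$ and $\sup_nEw_1^q<\infty$ for every $q$.

The law of $w$ may otherwise depend arbitrarily on $(n,p)$. The residuals $z_i=S^{-1/2}(x_i-\bar x)$ satisfy $H_0$ exactly. Put
$$\bar z^*=n^{-1}\sum_iw_iz_i,\qquad S^*=n^{-1}\sum_iw_i(z_i-\bar z^*)(z_i-\bar z^*)^{\rm T}.$$
The bootstrap statistic $T^*$ is $\gamma^{-1}$ times the value of $T$ at $(\bar z^*,S^*)$. The fixed constant $\gamma>0$ is part of the scheme, and is normally the limiting variance of $w_1$. Efron's bootstrap has multinomial weights and $\gamma=1$. A statistic computed from a singular matrix is set to $+\infty$.

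Let $\mathrm{pr}^*$ denote probability given the data, and let $c^*(\alpha)$ be the upper $\alpha$-quantile of $T^*$ under $\mathrm{pr}^*$. We call the bootstrap *consistent* if
$$\sup_t|\mathrm{pr}^*(T^*\le t)-\mathrm{pr}(T\le t)|\to0\quad\text{in probability}.\tag{1}$$

Put $y=p/n$. For a law $\nu$ on $[0,\infty)$ with mean one, define
$$\psi(\nu)=\inf_{a>0}\Big\{\int\log(1+ax)\,d\nu(x)-y\log(a/y)-y\Big\}.\tag{2}$$
Functionals of this type are the standard first-order approximations to log-determinants (Tulino & Verdú, 2004). Write $\psi(w)$ when $\nu$ is the empirical law of $w$. Unit weights give
$$\psi_0=-(1-y)\log(1-y)-y=-\sum_{j\ge2}\frac{y^j}{j(j-1)}.$$
The quantity that governs the bootstrap is
$$\beta_n=\frac{n^2}{\gamma p}\{(1+\gamma)\psi_0-\psi(w)\}.\tag{3}$$

**Theorem 1.** *Assume Conditions 1 and 2, $p\to\infty$ and $p/n\to0$. Under $H_0$, for either test, the following are equivalent:*

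*(i) the bootstrap is consistent;*

*(ii) $\sup_{\alpha\in(0,1)}|\mathrm{pr}\{T>c^*(\alpha)\}-\alpha|\to0$;*

*(iii) $\beta_n\to0$ in probability.*

*Moreover, there are constants $\mu_n$ and $\tau_n\asymp p$, with $\tau_n^2=p(p+1)$ for normal data, such that $(T-\mu_n)/\tau_n\to N(0,1)$ in distribution. If $\langle w^2\rangle\to1+\gamma$ in probability, then for each $t$,*
$$\mathrm{pr}^*\{(T^*-\mu_n)/\tau_n\le t\}=E\,\Phi(t-p\beta_n/\tau_n)+o_P(1),\tag{4}$$
*where $\Phi$ is the standard normal distribution function.*

Condition (iii) involves only the weights. Hence the boundaries below are the same for every distribution satisfying Condition 1. We begin with the usual schemes.

**Theorem 2.** *Assume Condition 1, $p\to\infty$ and $p/n\to0$. Consider either*

*(a) Efron's bootstrap; or*

*(b) the weights $w_i=\zeta_i/\langle\zeta\rangle$, where the $\zeta_i\ge0$ are independent draws from a fixed law with mean one, variance $\gamma$ and all moments finite, and $w_i=1$ if $\langle\zeta\rangle=0$.*

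*Under $H_0$, for either test, the bootstrap is consistent if and only if $p/n^{1/2}\to0$. In case (a), if the data are normal and $p^2/n\to\lambda\in[0,\infty]$, then for $0<\alpha<1/2$,*
$$\mathrm{pr}\{T>c^*(\alpha)\}\to1-\Phi\{z_\alpha(1+\lambda/2)^{1/2}\},\qquad z_\alpha=\Phi^{-1}(1-\alpha).\tag{5}$$

Efron's bootstrap thus fails at the same point as the uncorrected chi-squared approximation, but in the opposite direction. By Theorem 3 of He et al. (2021), the latter has limiting size $1-\Phi(z_\alpha-\lambda/6)$. For $\alpha=0.05$ and $\lambda=4$, the limiting sizes are $0.164$ without correction, $0.05$ with the Bartlett correction, and $0.002$ for the bootstrap.

The failure of Efron's bootstrap comes from the variation of $\langle w^2\rangle$ between resamples, which suggests fixing the empirical law of the weights. Let $\nu$ have quantile function $Q$. The *permuted weights from $\nu$* are a uniformly random permutation of the numbers
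$$n\int_{(i-1)/n}^{i/n}Q(t)\,dt\qquad(i=1,\dots,n).$$
Write $\nu_j$ for the $j$th moment of $\nu$. The law $\mathrm{MP}$ of Marchenko & Pastur (1967) has density $(2\pi)^{-1}\{(4-x)/x\}^{1/2}$ on $(0,4)$. Its moments are the Catalan numbers $\mathrm{Cat}_j=1,2,5,14,42,\dots$ for $j=1,2,\dots$.

**Theorem 3.** *Assume Condition 1, $p\to\infty$ and $p/n\to0$. Use $\gamma=1$ and permuted weights from a compactly supported law $\nu$ on $[0,\infty)$ with mean and variance one. Under $H_0$, the following hold for either test.*

*(i) If $\nu_j=\mathrm{Cat}_j$ for $j\le k$ and $\nu_{k+1}\ne\mathrm{Cat}_{k+1}$, then*
$$\beta_n=(-1)^{k+1}\,\frac{\nu_{k+1}-\mathrm{Cat}_{k+1}}{k+1}\,\frac{p^k}{n^{k-1}}\{1+o(1)\}+o(1),$$
*and the bootstrap is consistent if and only if $p/n^{1-1/k}\to0$.*

*(ii) If $\nu=\mathrm{MP}$, the bootstrap is consistent. No other such $\nu$ gives consistency for all sequences with $p\to\infty$ and $p/n\to0$.*

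Every $k\ge2$ occurs in (i). To see this, give mass
$$\frac2{k+2}\sin^2\frac{l\pi}{k+2}\quad\text{to the point}\quad4\cos^2\frac{l\pi}{k+2}\qquad(l=1,\dots,k+1).\tag{6}$$
This classical quadrature rule is the spectral measure, at an end vertex, of the squared adjacency matrix of a path with $k+1$ vertices. Its $j$th moment therefore counts Dyck paths of length $2j$ and height at most $k$. The count is $\mathrm{Cat}_j$ for $j\le k$, and $\mathrm{Cat}_{k+1}-1$ for $j=k+1$.

The table lists the resulting exponents. Its first two rows are due to He et al. (2021).

| Calibration | Valid if and only if $p/n^d\to0$, with $d=$ |
|---|:-:|
| Chi-squared, normal data | $1/2$ |
| Bartlett correction, normal data | $2/3$ |
| Efron's or normalized independent weights | $1/2$ |
| Permuted weights $0,2$ in equal proportions ($k=2$) | $1/2$ |
| Permuted weights $(3\pm\sqrt5)/2$, the two-point law of Mammen (1993) shifted by one ($k=3$) | $2/3$ |
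| Permuted weights $0,1,3$ in proportions $1/3,1/2,1/6$ ($k=4$) | $3/4$ |
| Permuted weights from (6) | $1-1/k$ |

Thus a resample that contains half of the observations once and a sixth of them three times already passes the Bartlett boundary.

**Remark 1.** A heuristic explains the role of $\mathrm{MP}$. For normal data, and ignoring centring, $S^*$ is the compression of $\operatorname{diag}(w)$ to a uniformly random $p$-dimensional subspace. If the $w_i$ were the eigenvalues of a normalized $n\times n$ Wishart matrix with $n$ degrees of freedom, this compression would again be Wishart. Those eigenvalues have limiting law $\mathrm{MP}$. The proofs do not use this argument.

## 3. Results under Proportional Dimension

One could hope to pass $p=o(n)$ by tuning the weights to the ratio $p/n$. The next theorem rules this out. For an integer $\sigma\ge0$ and $p>\sigma^2$, let $P_\sigma$ be the law of
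$$x=(1+\sigma\varepsilon p^{-1/2})^{1/2}g,$$
where $g\sim N(0,I_p)$ and $\varepsilon$ is an independent random sign. This law is spherical, with mean zero and covariance matrix $I_p$. It satisfies Condition 1 for each fixed $\sigma$, because $|\operatorname{tr}B|\le p^{1/2}\|B\|_F$.

**Theorem 4.** *Suppose that $p/n$ converges to a limit in $(0,1)$. For either test, any $\gamma>0$ and any weights satisfying Condition 2, there is an integer $\sigma\ge0$ such that the bootstrap is not consistent under $P_\sigma$.*

The obstruction is a conflict between three requirements. To reproduce the spread of $T$ under every $P_\sigma$, the weighted leverages must be nearly affine in the weights, and this forces a two-point weight law. Reproducing the shift in $T$ caused by $\sigma$ then determines that law. Finally, this law gives the wrong leading term for $T$ under normality.

## 4. Discussion

Theorems 2–4 place the usual bootstraps at $n^{1/2}$ and the limit of reweighting at $p=o(n)$. Theorem 4 concerns consistency in the sense of (1) over the family $P_\sigma$, and makes no claim about normal data alone. It does not cover data-dependent weights, resamples of size $o(n)$, or analytic recentring. For $p=o(n)$ recentring is an alternative remedy: expansion (A.5) below shows that subtracting $p\beta_n$ from each replicate makes Efron's bootstrap consistent.

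Condition 1 excludes laws with substantial radial variation, such as the multivariate $t$ with fixed degrees of freedom. The multiple-sample and independence tests of He et al. (2021) are not treated here.

---

# Supplementary Material

Sections A and B prove Theorems 1–4 for problem (III). Section C gives the changes for problem (II), and Section D proves the lemmas.

Put $\xi=w-1$ and $m_2=\langle w^2\rangle$. Define
$$Y_i=x_ix_i^{\rm T}-I_p,\qquad H_{ij}=\operatorname{tr}(Y_iY_j),\qquad v=\operatorname{var}(\|x_1\|^2)=O(p),\qquad\tau_n^2=EH_{12}^2/2.$$
For $u\in\mathbb R^n$, let
$$\bar x_u=\frac1n\sum_iu_ix_i,\qquad D_u=\frac1n\sum_iu_iY_i,\qquad U_u=\frac1n\sum_{i<j}u_iu_jH_{ij}.$$
Set $K_w=I_p+D_w$ and $S_w=K_w-\bar x_w\bar x_w^{\rm T}$. The subscript $1$ on these quantities denotes unit weights.

Given its order statistics, $w$ is a uniformly random permutation. Since $\sum_i\xi_i=0$, every vector $e$ determined by the data satisfies
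$$E\Big\{\Big(\sum_i\xi_ie_i\Big)^2\,\Big|\,\text{data, order statistics of }w\Big\}\le2\langle\xi^2\rangle\|e\|^2.\tag{A.1}$$

Let $\tilde P$ be the orthogonal projection of $\mathbb R^n$ onto the span of the vector $1$ and the columns of the $n\times p$ data matrix. Since $\|z_i\|^2=n\tilde P_{ii}-1$, in problem (III) we have
$$T/n=\operatorname{tr}K_1-p-\log|S|,\qquad\gamma T^*/n=\sum_i\xi_i\tilde P_{ii}-\log|S_w|+\log|S|.\tag{A.2}$$

## A. Proofs of Theorems 1–3 for Problem (III)

Here $p\to\infty$ and $y\to0$. Fix constants $M_q$, and call $u\in\mathbb R^n$ *regular* if $\langle|u|^q\rangle\le M_q$ for all integers $q\ge1$. By Condition 2 and Markov's inequality, the constants can be chosen so that $w$ and $\xi$ are regular with probability arbitrarily close to one, uniformly in $n$. We may therefore condition on regular order statistics when proving expansions.

The next three lemmas hold under Condition 1, uniformly over nonrandom regular vectors.

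**Lemma 1.** *If $w\ge0$ is regular and $\langle w\rangle=1$, then $\|K_w^{-1}\|=O_P(1)$ and*
$$n\log|K_w|=n^2\psi(w)-m_2(v-p)/2+\sum_iw_i\operatorname{tr}Y_i-U_w+o_P(p).$$
*Moreover,*
$$x_i^{\rm T}K_1^{-1}x_i=\ell+\operatorname{tr}Y_i-n^{-1}\sum_{j\ne i}H_{ij}+e_i,$$
*where $\ell$ does not depend on $i$ and $\|e\|=o_P(p)$.*

**Lemma 2.** *For regular $u,u'$, we have $n\|\bar x_u\|^2=\langle u^2\rangle p+O_P(p^{1/2})$ and $\|D_{u'}\bar x_u\|=O_P(y)$.*

**Lemma 3.** *We have $\tau_n\asymp p$. Let $u,u'$ be regular, with $\langle u^2\rangle\to s$, $\langle u'^2\rangle\to s'$ and $\langle uu'\rangle\to0$. Then $(U_u,U_{u'})/\tau_n\to(sN,s'N')$ in distribution, where $N,N'$ are independent standard normal variables.*

We also need two facts about $\psi$. The minimizer in (2) solves $\int ax/(1+ax)\,d\nu=y$. Hence it satisfies $a_\nu=y+\nu_2y^2+O(y^3)$, and substitution gives
$$\psi(\nu)=-\nu_2y^2/2+(\nu_3/3-\nu_2^2/2)y^3+O(y^4),\tag{A.3}$$
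uniformly over laws with bounded fourth moment. Evaluating each infimum at the other minimizer gives
$$\int\log(1+a_\nu x)\,d(\nu-\nu')\le\psi(\nu)-\psi(\nu')\le\int\log(1+a_{\nu'}x)\,d(\nu-\nu').\tag{A.4}$$

### A.1. Proof of Theorem 1

*Step 1: expansions.* We have
$$|S_w|=|K_w|(1-\bar x_w^{\rm T}K_w^{-1}\bar x_w),\qquad K_w^{-1}=I_p-K_w^{-1}D_w.$$
Lemmas 1 and 2 therefore give $n\log|S_w|=n\log|K_w|-m_2p+o_P(p)$.

Put $d_i=x_i^{\rm T}K_1^{-1}\bar x$. Orthogonalizing $1$ against the data matrix shows that
$$n\tilde P_{ii}=x_i^{\rm T}K_1^{-1}x_i+\frac{(1-d_i)^2}{1-\bar x^{\rm T}K_1^{-1}\bar x}.$$
Here $\sum_id_i^2=n\bar x^{\rm T}K_1^{-1}\bar x=O_P(p)$. Also
$$\max_i\|x_i\|^2\le p+\Big\{\sum_i(\operatorname{tr}Y_i)^2\Big\}^{1/2}=O_P\{(np)^{1/2}\}.$$
Thus $\max_id_i^2=O_P\{y(np)^{1/2}\}=o_P(p)$, and $\sum_id_i^4=o_P(p^2)$. Applying (A.1) to $e$, $d$ and $d^2$ yields
$$n\sum_i\xi_i\tilde P_{ii}=\sum_i\xi_i\operatorname{tr}Y_i-\frac1n\sum_{i<j}(\xi_i+\xi_j)H_{ij}+o_P(p).$$

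Insert these expansions into (A.2). The terms in $\operatorname{tr}Y_i$ cancel, and $w_iw_j-1-\xi_i-\xi_j=\xi_i\xi_j$. With
$$\kappa=(v+p)/2,\qquad\mu_n=-n^2\psi_0+\kappa,\qquad s_n=(m_2-1)/\gamma,$$
we obtain
$$T=\mu_n+U_1+o_P(p),\qquad T^*=\mu_n+p\beta_n+(s_n-1)\kappa+U_\xi/\gamma+o_P(p).\tag{A.5}$$
Lemma 3, with $u=1$ and $u'=0$, gives the normal limit of $T$. For normal data, $EH_{12}^2=2E\operatorname{tr}Y_1^2=2p(p+1)$.

*Step 2: the bootstrap law is asymptotically nonrandom.* Put
$$B_n=\{p\beta_n+(s_n-1)\kappa\}/\tau_n,\qquad V_n=B_n+s_nN,$$
where $N$ is standard normal and independent of $w$. Both $B_n$ and $s_n$ depend only on the order statistics of $w$.

Take an independent copy $w'$ of $w$. By (A.1), $\langle\xi\xi'\rangle\to0$ in probability. Condition on the two sets of order statistics and apply Lemma 3 along subsequences. The conditional law of $(U_\xi,U_{\xi'})/(\gamma\tau_n)$ then approaches that of $(s_nN,s_n'N')$ in bounded Lipschitz distance, uniformly over regular order statistics.

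Let $\varphi$ be bounded and Lipschitz. It follows that $E^*\varphi\{(T^*-\mu_n)/\tau_n\}$ has mean $E\varphi(V_n)+o(1)$ and second moment $\{E\varphi(V_n)\}^2+o(1)$. Hence
$$E^*\varphi\{(T^*-\mu_n)/\tau_n\}=E\varphi(V_n)+o_P(1).\tag{A.6}$$
If $s_n\to1$ in probability, approximating indicators by Lipschitz functions proves (4).

*Step 3: the equivalences.* By (A.6) and Pólya's theorem, (i) holds if and only if $V_n\to N(0,1)$ in distribution. By (A.3),
$$\beta_n/p=(s_n-1)/2+o_P(1).$$
Thus (iii) implies $s_n\to1$ and $B_n\to0$ in probability, and so implies (i).

Conversely, suppose (i) holds. Since $s_n$ is tight, so are $B_n$ and $\beta_n$. The last display then gives $s_n\to1$ in probability, so $B_n+N\to N(0,1)$ in distribution. Characteristic functions show that $B_n\to0$ in probability, which gives (iii).

Under (i), $\{c^*(\alpha)-\mu_n\}/\tau_n\to z_\alpha$ in probability for each $\alpha$. Monotonicity in $\alpha$ then gives (ii).

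If (i) fails, then along a subsequence the distribution functions of $V_n$ converge, at continuity points, to a nondecreasing $F$ with $F(t)\ne\Phi(t)$ at some continuity point $t$. Choose $1-\alpha$ strictly between $F(t)$ and $\Phi(t)$. If $F(t)<\Phi(t)$, then (A.6) gives $c^*(\alpha)>\mu_n+\tau_nt$ with probability tending to one. The limiting size is then at most $1-\Phi(t)<\alpha$. The other case is symmetric, so (ii) fails. ∎

### A.2. Proof of Theorem 3

The Catalan generating function shows that $c=\int(1+ax)^{-1}d\mathrm{MP}(x)$ satisfies $c=1-ac^2$. At the minimizer in (2), $c=1-y$, so $a_{\rm MP}=y/(1-y)^2$. Differentiating (2) in $y$ gives
$$\frac{d\psi(\mathrm{MP})}{dy}=-\log(a_{\rm MP}/y)=2\log(1-y)=2\frac{d\psi_0}{dy}.$$
Both functions vanish at $y=0$, so $\psi(\mathrm{MP})=2\psi_0$.

Suppose $\nu$ has all moments finite and its first $k$ moments are Catalan. Taylor expansion of the logarithm in (A.4) gives
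$$\psi(\nu)-2\psi_0=(-1)^k\,\frac{\nu_{k+1}-\mathrm{Cat}_{k+1}}{k+1}\,y^{k+1}+O(y^{k+2}).\tag{A.7}$$

Now let $\nu$ be supported on $[0,L]$. The oscillations of $Q$ over the $n$ cells sum to at most $L$, and the second derivative of $\log(1+ax)$ is bounded by $a^2$ in absolute value. Each weight is a cell mean, so
$$0\le\langle\log(1+aw)\rangle-\int\log(1+ax)\,d\nu\le a^2L^2/n.$$
By (A.4), $\psi(w)-\psi(\nu)=O(y^2/n)$. This contributes $O(y)=o(1)$ to $\beta_n$.

Theorem 1 and (A.7) now give (i), and $\psi(\mathrm{MP})=2\psi_0$ gives consistency in (ii). Any other $\nu$ falls under (i) for some $k$, because compactly supported laws are determined by their moments. ∎

### A.3. Proof of Theorem 2

Let $\nu$ be the Poisson law with mean one in case (a), and the law of $\zeta_1$ in case (b). Condition 2 holds in both cases. In (b) this follows from $w_1\le n$ and $\mathrm{pr}(\langle\zeta\rangle<1/2)\le e^{-cn}$.

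In both cases $w$ can be coupled exchangeably with independent $\zeta_i\sim\nu$ so that
$$E\{(w_1+\zeta_1)^2|w_1-\zeta_1|\}=O(n^{-1/2}).\tag{A.8}$$
In (b), use $|w_1-\zeta_1|=w_1|1-\langle\zeta\rangle|$. In (a), let $w$ and $\zeta$ count the first $n$ and the first $n'$ draws of one uniform sequence, with $n'$ Poisson of mean $n$. Given $n'$, the difference $|w_1-\zeta_1|$ is binomial with parameters $|n'-n|$ and $1/n$, and is independent of $\min(w_1,\zeta_1)$. This gives (A.8).

Write
$$\log(1+ax)=ax-a^2x^2/2+\int_0^ab^2g_b(x)\,db,\qquad g_b(x)=x^3/(1+bx).$$
Since $0\le g_b'(x)\le3x^2$, (A.8) implies
$$\sup_{b\ge0}E\Big|\langle g_b(w)\rangle-\int g_b\,d\nu\Big|=O(n^{-1/2}).$$
Also $n^{1/2}(m_2-\nu_2)\to N(0,\varsigma^2)$ in distribution. In (a), $\varsigma^2=2$ by the normal limit of Pearson's statistic with $n$ equiprobable cells (Morris, 1975). In (b), $\varsigma^2=\operatorname{var}(\zeta_1^2-2\nu_2\zeta_1)$ by the delta method.

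Both minimizers in (A.4) are $y+O_P(y^2)$. Therefore
$$\psi(w)-\psi(\nu)=-y^2(m_2-\nu_2)/2+O_P(y^3n^{-1/2}),$$
and so
$$\beta_n=\bar\beta_n+\frac p{2\gamma}(m_2-\nu_2)+o_P(pn^{-1/2}).\tag{A.9}$$
Here $\bar\beta_n$ is the nonrandom value of (3) at $\nu$. Since $\nu_2=1+\gamma$, (A.3) gives
$$\bar\beta_n=\frac{p^2}{\gamma n}\Big\{\frac{\nu_2^2}2-\frac{\nu_2}6-\frac{\nu_3}3+O(y)\Big\}.$$

If $p^2/n\to0$, then $\beta_n\to0$ in probability. Otherwise, pass to a subsequence on which $p^2/n$ is bounded away from zero.

- If $\varsigma>0$, then $n^{1/2}(\beta_n-\bar\beta_n)/p$ has a nondegenerate normal limit, so $\beta_n\not\to0$.
- If $\varsigma=0$, then $\zeta_1^2=2\nu_2\zeta_1-\nu_2$ almost surely, so $\nu_3=2\nu_2^2-\nu_2$. Hence $\bar\beta_n\sim-\nu_2p^2/(6n)$. This dominates the other terms in (A.9), and again $\beta_n\not\to0$.

Theorem 1 now gives the stated boundary.

The first four Poisson moments are $1,2,5,15$, so (A.7) gives $\bar\beta_n\sim p^3/(4n^2)$ in case (a). If $\lambda<\infty$, then $\beta_n\to N(0,\lambda/2)$ in distribution, and (4) yields (5). If $\lambda=\infty$, then $\bar\beta_n>0$ eventually and the spread in (A.9) diverges. For each $t$, the expectation in (4) then has upper limit at most $1/2$. Thus $\{c^*(\alpha)-\mu_n\}/\tau_n\to\infty$ in probability, and the size tends to zero. ∎

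## B. Proof of Theorem 4 for Problem (III)

Couple the laws $P_\sigma$ by using the same $g_i$ and $\varepsilon_i$. The data matrix is then $X_\sigma=(I_n+\Delta)^{1/2}X_0$, where $\Delta$ is diagonal with entries $\Delta_i=\sigma\varepsilon_ip^{-1/2}$. All limits in $n$ are taken with $\sigma$ fixed.

Suppose $w$ has more than $p$ positive entries, and let $W=\operatorname{diag}(w)$. Let $h_i^w$ be the diagonal entries of the projection onto the columns of $W^{1/2}X_0$. Define $a>0$ and $\eta$ by
$$\eta_i=\frac{aw_i}{1+aw_i},\qquad\langle\eta\rangle=y.$$

**Lemma 4.** *Let $p/n$ converge in $(0,1)$. The following hold uniformly over nonrandom $w\ge0$ with $\langle w\rangle=1$ and more than $p$ positive entries.*

*(i) Uniformly over nonrandom $b\in[-1,1]^n$, we have $\langle b(h^w-\eta)\rangle=o_P(1)$.*

*(ii) For $\sigma=0$, we have $n^{-1}\log|K_w|\le\psi(w)+o_P(1)$.*

*(iii) Replacing $X_0$ by $X_\sigma$ changes $\log|S_w|$ by*
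$$\sum_i\Delta_ih_i^w-\frac{\sigma^2}{2y}\langle(h^w)^2\rangle+o_P(1).$$

Assume, for a contradiction, that the bootstrap is consistent under every $P_\sigma$. The unconditional laws of $T_\sigma^*$ and $T_\sigma$ then approach each other in Kolmogorov distance. In particular $T_0^*$ is finite with probability tending to one, so $w$ has more than $p$ positive entries with probability tending to one.

*Step 1: the effect of $\sigma$.* Let $P^\sigma$ be the projection onto the columns of $X_\sigma$. Write $P=P^0$ and $h_i=P_{ii}$. Since $P$ is a uniformly random projection of rank $p$,
$$E(h_i-y)^2=O(n^{-1}),\qquad EP_{ij}^4=O(n^{-2})\quad(i\ne j),\qquad\|(I_n-P)1\|^2/n=1-y+o_P(1).$$
Write $P=OO^{\rm T}$ with $O^{\rm T}O=I_p$. Then
$$P^\sigma=(I_n+\Delta)^{1/2}O(I_p+O^{\rm T}\Delta O)^{-1}O^{\rm T}(I_n+\Delta)^{1/2}.$$
Expanding the inverse gives $\|P^\sigma-P\|=O(p^{-1/2})$ and
$$P^\sigma_{ii}-h_i=\Delta_ih_i(1-h_i)-\sum_{j\ne i}P_{ij}^2\Delta_j+O(p^{-1}).$$
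The vector formed by the middle terms has expected squared norm $\sigma^2p^{-1}\sum_{i\ne j}EP_{ij}^4=o(1)$.

Next, $\tilde P^\sigma=P^\sigma+f_\sigma f_\sigma^{\rm T}$, where $f_\sigma$ is the unit vector along $(I_n-P^\sigma)1$. The estimates above give $\|f_\sigma-f_0\|=o_P(1)$. Consequently
$$\|\tilde P^\sigma-\tilde P^0\|=o_P(1),\qquad\sum_i\{\tilde P^\sigma_{ii}-\tilde P^0_{ii}-y(1-y)\Delta_i\}^2=o_P(1).\tag{B.1}$$
Also $\sum_i(\tilde P^\sigma_{ii}-y)^2=O_P(1)$, so $\sum_i\xi_i\tilde P^\sigma_{ii}=O_P(1)$ by (A.1).

The perturbation changes $\operatorname{tr}K_1$ by $y\sum_i\Delta_i+o_P(1)$. By Lemma 4(iii), it changes $\log|S|$ by $y\sum_i\Delta_i-\sigma^2y/2+o_P(1)$. Combining these facts with (A.1), (A.2), (B.1) and Lemma 4(iii), we obtain
$$\frac{T_\sigma-T_0}n=\frac{\sigma^2y}2+o_P(1),\qquad\frac{T_\sigma^*-T_0^*}n=\frac{\sigma^2y}2+\sigma J_n+\sigma^2R_n+o_P(1),\tag{B.2}$$
where
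$$J_n=\frac1{\gamma p^{1/2}}\sum_i\varepsilon_id_i,\qquad d_i=y^2+y(1-y)w_i-h_i^w,\qquad R_n=\frac{\langle(h^w)^2\rangle-(1+\gamma)y^2}{2\gamma y}.$$

*Step 2: three constraints on the weights.* For normal data and $p/n$ converging in $(0,1)$, Jiang & Yang (2013) showed that $T_0/n-l_n$ converges in distribution to a normal variable $Z$, for suitable constants $l_n$. This holds for both tests. By consistency and (B.2), $T_\sigma^*/n-l_n-\sigma^2y/2$ has the same limit for every $\sigma$.

Thus, up to $o_P(1)$, the variable $\sigma J_n+\sigma^2R_n$ is a difference of two variables with limit law $Z$. Since $(J_n,R_n)$ and $(-J_n,R_n)$ have the same law, for every $M>0$,
$$\limsup_n\mathrm{pr}(\sigma|J_n|+\sigma^2|R_n|>3M)\le4\,\mathrm{pr}(|Z|>M).$$
Taking $M=\sigma^{1/2}$ and letting $\sigma\to\infty$ shows that $J_n$ and $R_n$ tend to zero in probability. The Paley–Zygmund inequality for the signs $\varepsilon_i$ then gives $\langle d^2\rangle\to0$ in probability.

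Apply Lemma 4(i) conditionally on $w$, with $b_i$ the sign of $y^2+y(1-y)w_i-\eta_i$. This gives
$$\langle|y^2+y(1-y)w-\eta|\rangle=o_P(1).\tag{B.3}$$
Hence $\langle|h^w-\eta|\rangle=o_P(1)$, and $R_n\to0$ becomes
$$\langle\eta^2\rangle=(1+\gamma)y^2+o_P(1).\tag{B.4}$$

For normal data, $|nS|$ is a product of independent $\chi^2_{n-j}$ variables, $j=1,\dots,p$. So $n^{-1}\log|S|=\psi_0+o_P(1)$ and $T_0/n^2=-\psi_0+o_P(1)$. By (A.2), $|S_w|\le|K_w|$ and Lemma 4(ii),
$$\gamma T_0^*/n^2\ge\psi_0-\psi(w)-o_P(1).$$
Consistency therefore requires
$$\psi(w)\ge(1+\gamma)\psi_0-o_P(1).\tag{B.5}$$

*Step 3: the constraints are incompatible.* Choose a nonrandom sequence of weights along which (B.3)–(B.5) hold with $o(1)$ errors. In limits, $y$ now denotes $\lim p/n$.

Multiply inside (B.3) by $1-\eta$, and use $w(1-\eta)=\eta/a$. This gives
$$\langle|\eta^2-r\eta+y^2|\rangle\to0,\qquad r=1+y^2-y(1-y)/a.$$
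Averaging without the absolute value and using (B.4), we find $r\to(2+\gamma)y$.

Define $\theta>1$ by $\theta+\theta^{-1}=2+\gamma$. The roots of the limiting quadratic are $\theta y$ and $y/\theta$. Since $\langle\eta\rangle=y$, the empirical law of $\eta$ converges to masses $1/(1+\theta)$ and $\theta/(1+\theta)$ at these roots. In particular $\theta y\le1$.

By (B.3), the empirical law of $w$ converges in Wasserstein distance to the law $\nu$ with the same masses at
$$\frac{\theta-y}{1-y}\qquad\text{and}\qquad\frac{\theta^{-1}-y}{1-y}.$$
As (2) is an infimum of continuous functionals, $\limsup\psi(w)\le\psi(\nu)$.

If $\theta y=1$, then $\nu$ has mass $1/(1+\theta)<y$ away from zero. Letting $a\to\infty$ in (2) gives $\psi(\nu)=-\infty$, which contradicts (B.5).

If $\theta y<1$, evaluate (2) at
$$a=\frac{y(1-y)}{(1-\theta y)(1-y/\theta)}.$$
At the two atoms of $\nu$, $ax/(1+ax)$ equals $\theta y$ and $y/\theta$. Put $A_j=(\theta^j+\theta^{1-j})/(1+\theta)$. These are the moments of a nondegenerate positive variable with mean one, so they increase strictly for $j\ge1$. They satisfy $A_1=1$, $A_2=1+\gamma$ and $A_j+A_{j-1}=\theta^{j-1}+\theta^{1-j}$. Expanding the logarithms gives
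$$\psi(\nu)\le\sum_{j\ge2}\Big(\frac{A_j}j-\frac{A_j+A_{j-1}-1}{j-1}\Big)y^j\le-\sum_{j\ge2}\frac{A_jy^j}{j(j-1)}<(1+\gamma)\psi_0.$$
This again contradicts (B.5). ∎

## C. Proofs for Problem (II)

With $\delta=\operatorname{tr}S-p$, the two statistics are related by
$$\frac{T_{\rm II}}{n-1}=\frac{T_{\rm III}}n-\|\bar x\|^2-\{\delta-p\log(1+\delta/p)\}.\tag{C.1}$$
The term in braces is $O(\delta^2/p)$ when $|\delta|\le p/2$. The same identity holds for $\gamma T^*$, with $\|\bar x\|^2$ and $\delta$ replaced by
$$\|\bar z^*\|^2=\bar x_\xi^{\rm T}S^{-1}\bar x_\xi=\xi^{\rm T}\tilde P\xi/n,\qquad\delta^*=\sum_i\xi_i\tilde P_{ii}-\|\bar z^*\|^2.$$

First let $p=o(n)$. Lemma 2 and the identity $S^{-1}-I_p=-S^{-1}(D_1-\bar x\bar x^{\rm T})$ give
$$n\|\bar x\|^2=p+o_P(p),\qquad n\|\bar z^*\|^2=(m_2-1)p+o_P(p).$$
By Step 1 of §A.1, $\delta$ and $\delta^*$ are $O_P(y^{1/2})$. Replacing $n-1$ by $n$ changes the statistics by $O_P(p^2/n)=o_P(p)$. Hence (A.5) holds with $\kappa=(v-p)/2$, and the rest of Section A applies unchanged.

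In the setting of Section B, $\delta$, $\delta^*$ and $\|\bar z^*\|^2$ are $O_P(1)$. We have $\|\bar x\|^2=y+o_P(1)$ for every $\sigma$, and by (B.1), $\|\bar z^*\|^2$ changes by $o_P(1)$ with $\sigma$. Therefore (B.2) and (B.5) hold for problem (II), and Theorem 4 follows as before. ∎

## D. Proofs of the Lemmas

### D.1. Proof of Lemma 1

*Preliminary bounds.* Let $s_0=1-n^{-3}$. For $0\le s\le s_0$, put $\omega_i=sw_i$ and
$$A=I_p+sD_w,\qquad A_{(i)}=A-\omega_ix_ix_i^{\rm T}/n,\qquad D_{(i)}=n^{-1}\sum_{j\ne i}\omega_jY_j.$$
Then $A_{(i)}=I_p+D_{(i)}-\omega_iI_p/n$. Define
$$G=A^{-1},\quad G_i=A_{(i)}^{-1},\quad t=\operatorname{tr}G/n,\quad t_i=\operatorname{tr}G_i/n,\quad u_i=x_i^{\rm T}G_ix_i/n.$$
Write $V\lesssim b$ if every $L^q$ norm of $V$ is $O(b)$, uniformly in $s$. In bounds carrying an index $i$ we suppress powers of $1+w_i$, whose averages over $i$ are bounded.

We use Theorem 3.1 of Oliveira (2013). For $m$ independent copies of $x_1$, with $E(b^{\rm T}x_1)^4\le h^2$ for all unit $b$, it states that
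$$\lambda_{\min}\Big(m^{-1}\sum_jx_jx_j^{\rm T}\Big)\ge1-7h\big[\{p+2\log(2/\epsilon)\}/m\big]^{1/2}$$
with probability at least $1-\epsilon$. Condition 1 bounds $h$. At least $n/(4M_2)$ weights are $1/2$ or more, by the Paley–Zygmund inequality.

It follows that $K_w^{-1}$, $G$ and all the $G_i$ have bounded operator norms outside an event of probability $O(e^{-cn})$. On that event we still have $\|G\|,\|G_i\|\le n^3$, so it contributes negligibly to all moments below.

Condition 1 gives $\|Y_i\|_F\lesssim p$ and $\|EY_i^2\|\le Cp$. The Marcinkiewicz–Zygmund inequality yields $\|D_{(i)}\|_F\lesssim(py)^{1/2}$. Expanding the fourth power and using $|\operatorname{tr}(Y_1Y_2Y_1Y_2)|\le\operatorname{tr}(Y_1^2Y_2^2)$, we get
$$E\operatorname{tr}D_{(i)}^4\le C(p^4/n^3+p^3/n^2)\le Cpy^2.$$
Since $G_i=I_p-(A_{(i)}-I_p)+G_i(A_{(i)}-I_p)^2$ and $G_i-I_p=-G_i(A_{(i)}-I_p)$, it follows that
$$\|G_i-I_p\|_F\lesssim(py)^{1/2},\qquad E\|G_i-I_p+D_{(i)}\|_F^2\le Cpy^2.\tag{D.1}$$

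Condition 1 and the Sherman–Morrison formula give
$$u_i,\,t_i\lesssim y,\qquad u_i-t_i\lesssim\frac{p^{1/2}}n,\qquad t_i-t=\frac{\omega_ix_i^{\rm T}G_i^2x_i}{n^2(1+\omega_iu_i)}\lesssim\frac yn.\tag{D.2}$$
Put $a=Et=O(y)$. Burkholder's inequality and the last bound give $t-a\lesssim yn^{-1/2}$.

*The mean.* By (D.1), $E\operatorname{tr}G_i^2=p+O(py^{1/2})$ and $E\{\operatorname{tr}(Y_iG_i)\}^2=v+O(py^{1/2})$. Together with (D.2), these imply
$$E(u_i-a)=\frac{\omega_i\{p+O(py^{1/2})\}}{n^2},\qquad E(u_i-a)^2=\frac{v+O(py^{1/2})}{n^2},\qquad E|u_i-a|^3=O\Big(\frac{p^{3/2}}{n^3}\Big).$$

The identity $\operatorname{tr}(GA)=p$ reads $y=(1-s)t+\langle\omega u/(1+\omega u)\rangle$. Take expectations and expand each summand to second order around $a$. Its third derivative is bounded by $6\omega_i^3$ on $[0,\infty)$. We obtain
$$y=F_s(a)+\frac{s^2}{n^2}\{m_2(p-v)+O(py^{1/2})\},\qquad F_s(a)=(1-s)a+\Big\langle\frac{swa}{1+swa}\Big\rangle.$$
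Let $a_s$ solve $F_s(a_s)=y$. Since $F_s'=1+O(y)$ on any interval $[0,Cy]$,
$$a-a_s=s^2n^{-2}\{m_2(v-p)+O(py^{1/2})\}.\tag{D.3}$$

The point $a_s$ minimizes $(1-s)b+\langle\log(1+sbw)\rangle-y\log(b/y)-y$ over $b>0$. The minimum is zero at $s=0$, equals $\psi(w)$ at $s=1$, and has derivative $(y-a_s)/s$ in $s$. On the other hand, $d\log|A|/ds=n(y-t)/s$. Integrating over $[0,s_0]$ and using (D.3), we find that at $s=s_0$,
$$nE\log|A|=n^2\psi(w)-m_2(v-p)/2+O(py^{1/2}).\tag{D.4}$$

*The fluctuations.* Take $s=s_0$ and put
$$R=n\log|A|-\sum_i\omega_i\operatorname{tr}Y_i+U_\omega.$$
Its mean is given by (D.4). We have $|A|=|A_{(i)}|(1+\omega_iu_i)$. Expanding the logarithm around $t_i$ shows that, up to a term not depending on $x_i$, $R$ equals
$$\omega_i\operatorname{tr}\Big\{Y_i\Big(\frac{G_i}{1+\omega_it_i}-I_p+D_{(i)}\Big)\Big\}+O\{n\omega_i^2(u_i-t_i)^2\}.$$
By Condition 1, (D.1) and (D.2), this has second moment $O(py^2)$. The Efron–Stein inequality gives $\operatorname{var}(R)=O(npy^2)=o(p^2)$.

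*The leverages.* For unit weights, $x_i^{\rm T}Gx_i=nu_i/(1+su_i)$. Expanding around $t_i$ and using $n(t_i-t)\lesssim y$ gives in the same way
$$x_i^{\rm T}Gx_i=\frac{nt}{1+st}+\operatorname{tr}\{Y_i(I_p-D_{(i)})\}+e_i,\qquad E\|e\|^2=O(npy^2)=o(p^2).$$

Finally, when $\|K_w^{-1}\|$ is bounded, replacing $s_0$ by $1$ changes $\log|A|$ by $O(pn^{-3})$ and changes $G$ by $O(n^{-3})$ in operator norm. The resulting changes in both expansions are negligible. ∎

### D.2. Proof of Lemma 2

The variable $n\|\bar x_u\|^2$ has mean $\langle u^2\rangle p$ and variance $O(v/n+p)=O(p)$. This proves the first claim.

For the second, write $D_{u'}\bar x_u=n^{-2}\sum_{i,j}u_i'u_jY_ix_j$. Among the terms with $i\ne j$, those with different unordered index pairs are orthogonal, and $E\|Y_1x_2\|^2=O(p^2)$. Their sum therefore has mean square $O(y^2)$.

For the terms with $i=j$, we have
$$\|EY_1x_1\|=\|E(\|x_1\|^2-p)x_1\|\le v^{1/2},\qquad E\|Y_1x_1\|^2=O(p^3).$$
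Their sum has mean square $O(p/n^2+y^3)=O(y^2)$. ∎

### D.3. Proof of Lemma 3

Let $\Gamma$ be the covariance operator of $Y_1$ on the space of symmetric matrices, which has dimension $p(p+1)/2$. Condition 1 bounds its operator norm, and $\operatorname{tr}\Gamma=E\|x_1\|^4-p\ge p^2-p$. Hence
$$2\tau_n^2=\operatorname{tr}\Gamma^2\asymp p^2,\qquad E(H_{12}H_{23}H_{34}H_{41})=\operatorname{tr}\Gamma^4=O(p^2).$$
Conditioning on $x_2$ gives $EH_{12}^4=O(p^4)$.

For constants $b,b'$, put $Z_{ij}=(bu_iu_j+b'u_i'u_j')H_{ij}/(n\tau_n)$. Each $Z_{ij}$ has mean zero given either observation. The variance of $\sum_{i<j}Z_{ij}$ is
$$b^2\langle u^2\rangle^2+b'^2\langle u'^2\rangle^2+2bb'\langle uu'\rangle^2+O(n^{-1})\to b^2s^2+b'^2s'^2.$$
If the limit is zero, the sum tends to zero in probability. Otherwise we apply Proposition 3.2 of de Jong (1987). It gives asymptotic normality of such a sum when the following sums, over distinct indices, are negligible relative to its squared variance:
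$$\sum EZ_{ij}^4,\qquad\sum EZ_{ij}^2Z_{ik}^2,\qquad\sum EZ_{ij}Z_{jk}Z_{kl}Z_{li}.$$
They are $O(n^{-2})$, $O(n^{-1})$ and $O(p^{-2})$, respectively. The Cramér–Wold device completes the proof. ∎

### D.4. Proof of Lemma 4

*Parts (i) and (ii).* For a subset $J$ of $p$ row indices, define
$$\pi(J)=\frac{\prod_{i\in J}w_i}{e_p(w)},\qquad L_J=\frac{|X_{0,J}|^2}{p!},\qquad\bar L=\sum_J\pi(J)L_J.$$
Here $e_p$ is the elementary symmetric polynomial and $X_{0,J}$ is the corresponding square submatrix. The Cauchy–Binet formula, and its derivative in $\log w_i$, give
$$|K_w|=n^{-p}p!\,e_p(w)\bar L,\qquad h_i^w=\sum_{J\ni i}\Pi(J),\qquad\text{where }\Pi(J)=\pi(J)L_J/\bar L.$$

Each $L_J$ is distributed as a product of independent $\chi_j^2/j$ variables, $j=1,\dots,p$. Thus $EL_J=1$ and $E|\log L_J|=O(\log p)$. Markov's and Jensen's inequalities give $\log\bar L=O_P(\log p)$, uniformly in $w$. Part (ii) now follows from Stirling's formula and $e_p(w)\le a^{-p}\prod_i(1+aw_i)$.

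The law $\pi$ is that of independent Bernoulli variables with means $\eta_i$, conditioned to have sum $p$. An integer mean of such a sum is also its mode (Darroch, 1964), so the conditioning event has probability at least $1/(n+1)$. For $\epsilon>0$, let $\mathcal E$ be the collection of sets $J$ with
$$\Big|\sum_{i\in J}b_i-\sum_ib_i\eta_i\Big|>\epsilon n.$$
Hoeffding's inequality gives $\pi(\mathcal E)\le2(n+1)e^{-2\epsilon^2n}$. Since $E\{\bar L\,\Pi(\mathcal E)\}=\pi(\mathcal E)$, we have $\Pi(\mathcal E)=o_P(1)$. Finally,
$$|\langle b(h^w-\eta)\rangle|\le\epsilon+2\Pi(\mathcal E),$$
which proves (i).

*Part (iii).* Let $P^w$ be the projection with diagonal $h^w$. The change in $\log|K_w|$ is
$$\log|I_n+P^w\Delta P^w|=\sum_i\Delta_ih_i^w-\frac12\sum_{i,j}\Delta_i\Delta_j(P^w_{ij})^2+O(p^{-1/2}).$$
The terms with $i=j$ give $-\sigma^2\langle(h^w)^2\rangle/(2y)$. Given $X_0$, the sum over $i\ne j$ has mean zero and variance at most $2\sigma^4p^{-2}\sum_{i,j}(P^w_{ij})^4=O(p^{-1})$.

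It remains to show that $\rho_\sigma/\rho_0\to1$ in probability, where
$$\rho_\sigma=\frac{|S_w|}{|K_w|}=\min_{b\in\mathbb R^p}\frac1n\sum_iw_i(1-x_i^{\rm T}b)^2.$$
Put $M=W^{1/2}(I_n-P^w)W^{1/2}$ and $f_i=(1+\Delta_i)^{-1/2}$. Factoring $1+\Delta_i$ out of each square gives
$$n\rho_0=1^{\rm T}M1,\qquad n\rho_\sigma=\{1+o(1)\}f^{\rm T}Mf.$$
Here $f=c_n1+c_n'\varepsilon$ for scalars $c_n\to1$ and $c_n'\to0$, and $\varepsilon^{\rm T}M\varepsilon=O_P(\operatorname{tr}M)$. It therefore suffices to prove that $\operatorname{tr}M=O_P(1^{\rm T}M1)$.

Changing the signs of rows of $X_0$ preserves its law. Hence $(1^{\rm T}M1,\operatorname{tr}M)$ has the same law as $(\varepsilon^{\rm T}M\varepsilon,\operatorname{tr}M)$.

Let $m$ be the number of positive weights. On these $m$ coordinates, the range of $M$ is the null space of $X_0^{\rm T}$. This is a uniformly random subspace of dimension $m-p\le(1-y)m$. By Kashin's theorem for random subspaces (Pisier, 1989, Ch. 6), with probability tending to one every unit vector $z$ in it satisfies $\sum_i|z_i|\ge cm^{1/2}$, where $c>0$ depends only on $\lim p/n$.

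Such a vector has at least $c^2m/4$ coordinates of modulus at least $c/(2m^{1/2})$. The Littlewood–Offord bound of Erdős (1945) states that a sum with random signs, having $k$ coefficients of modulus at least $r$, lies in a given interval of length $r$ with probability $O(k^{-1/2})$. Thus
$$\mathrm{pr}(|\varepsilon^{\rm T}z|\le\epsilon\mid X_0)\le C(\epsilon+m^{-1/2}).$$

If $\varepsilon^{\rm T}M\varepsilon\le\epsilon^2\operatorname{tr}M/2$, then the eigenvectors $z$ of $M$ with $|\varepsilon^{\rm T}z|\le\epsilon$ carry at least half of $\operatorname{tr}M$. By Markov's inequality, this has conditional probability at most $2C(\epsilon+m^{-1/2})$. Letting $n\to\infty$ and then $\epsilon\to0$ proves the claim. ∎
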